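\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ex}{\mathsf{E}}
\newcommand{\pr}{\mathsf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tfix}{T_{\rm fix}}
\newcommand{\Talg}{T_{\rm alg}}
\newcommand{\bproof}{\noindent{\bf Proof.}\ }
\newcommand{\eproof}{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{Contact Tracing Approximates the Optimal Dorfman Testing Cost for Uniform Cascades on Every Social Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pooling the samples of social contacts is known to lower the cost of Dorfman testing. We ask how low this cost can be on a given social graph, and whether it can be approached efficiently. Infections follow the independent cascade model with independent seeds and known parameters, and tests are noiseless. When all edges have the same propagation probability, we determine the minimum expected number of tests over all error-free adaptive methods that use each sample at most twice. The result holds on every graph with $n$ nodes, up to an absolute constant factor and $\log_2 n$ additional tests. It is attained by a polynomial-time contact tracing algorithm that forms Dorfman pools one at a time. For arbitrary edge probabilities, the same algorithm costs at most a constant times as much as the best partition into pools fixed in advance, plus $\log_2 n$ tests. In contrast, if the Small-Set Expansion Hypothesis holds and ${\rm NP}\not\subseteq{\rm BPP}$, the cost of the best fixed partition cannot be approximated efficiently within any constant factor.
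\end{abstract}

{\bf Keywords:} group testing, social networks, independent cascades, contact tracing, approximation algorithms.

\section{Introduction}

In Dorfman's method \cite{dorfman}, a pool of samples is tested once, and its members are retested individually if the result is positive. For independent samples with a small prevalence rate $r_1$, the best pool size gives an \emph{expected relative cost} (expected number of tests per sample) of about $2\sqrt{r_1}$. The method is attractive in practice because no sample is used in more than two tests.

Samples of a contagious disease are correlated, and this can lower the cost \cite{lendle}. Lin, Yu, Liu, Chang and Chen \cite{lin} proved this for people who arrive at a testing site in groups. They also posed the problem of pooled testing with a social graph. Their hierarchical agglomerative algorithm arranges the nodes in a line, which is then cut into pools. In simulated independent cascades on real networks, it saved about 20\%--35\% over random pooling.

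Several related results are known. Bertolotti and Jadbabaie \cite{bertolotti} analyzed pooling by community in a stochastic block model. Silva and Singh \cite{silva} showed that finding the best partition is computationally hard and gave heuristics. Optimal partitions can be computed for exchangeable samples \cite{landolfi} and for the traced contacts of one patient \cite{tsirtsis}. For general correlations, Nikpey {\it et al.} \cite{nikpey} bounded the adaptive cost by the entropy and the mean number of infections, with no limit on the reuse of a sample. Such limits were studied in \cite{gandikota,tan} for populations without a graph structure. To our knowledge, no efficient method was known to approach the optimal Dorfman cost on general graphs.

The objective of this paper is to find the order of that cost and a method that attains it. We keep Dorfman's retesting rule, but let each pool depend on the results of the earlier pools.

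Let $G=(V,E)$ be a simple undirected graph with $n$ nodes and at least one edge. Write $N(k)$ for the set of neighbors of node $k$, and $N[x]$ for a set $x\subseteq V$ together with its neighbors. The graph and the probabilities below are known to the tester. We use three assumptions.
\begin{description}
\item[(A1)] Independent seeds: node $i$ is a seed with probability $\eps_i\in(0,1)$, independently of the other nodes.
\item[(A2)] Independent cascade: edge $e$ is \emph{open} with probability $\phi_e\in(0,1)$, independently of everything else. The infected set $X$ consists of the seeds and all nodes joined to a seed by an open path.
\item[(A3)] Noiseless tests: the test of a set $S$ is positive if and only if $S\cap X\ne\emptyset$.
\end{description}
This is the independent cascade model \cite{kempe}, run until it stops. (The simulations in \cite{lin} use a fixed number of seeds and two generations.) Let $\phi=\min_e\phi_e$ and $r_1=\ex|X|/n$. As in \cite{lin}, our main case is the \emph{uniform} cascade:
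\begin{description}
\item[(A$2^+$)] (A2) holds with $\phi_e=\phi$ for every edge.
\end{description}

A \emph{two-test method} is an adaptive, possibly randomized, testing procedure that identifies every possible infected set correctly and uses each sample in at most two tests. Let $T^*$ be the minimum expected number of tests of such a method. A \emph{fixed pooling strategy} partitions $V$ in advance and applies Dorfman's rule to each part, with no retest for a singleton. Let $\Tfix$ be the minimum expected number of tests of such a strategy. The strategies in \cite{lin} are of this kind, and clearly $T^*\le\Tfix$.

We describe $T^*$ by two quantities. The first is the cost of \emph{detecting} the outbreaks. Let $\nu(D)$ be the probability that $D$ is a connected component of the induced subgraph $G[X]$. For a vector of pool sizes $m\in[1,n]^V$, let
\begin{equation}\label{eq:F}
F(m)=\sum_{i\in V}\frac1{m_i}+\sum_D\nu(D)\min_{i\in D}m_i ,
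\end{equation}
and let $F^*=\min_m F(m)$. Each outbreak is charged here for only one positive pool, the smallest that it meets.

The second quantity is the cost of \emph{tracing} the outbreaks. Let $X^k$ be the infected set when node $k$ is deleted from $G$. The \emph{exposure} of node $k$ is
\begin{equation}\label{eq:u}
u_k=\eps_k+\sum_{j\in N(k)\cap X^k}\phi_{jk}.
\end{equation}
Define
\begin{align}
g(u)&=\max\{1,(u+\phi)^{-1/2}\},\nonumber\\
\psi(u)&=\min\{1,u\}\,g(u),\qquad \Psi=\sum_{k\in V}\ex\,\psi(u_k).\label{eq:Psi}
\end{align}
One may think of $g(u)$ as the pool size for a contact with exposure $u$. Our first main result determines the order of the optimal cost.

\begin{theorem}\label{the:cost}
There are absolute constants $c,C>0$ such that, for every graph and all parameters satisfying (A1), (A$2^+$) and (A3),
\begin{equation}\label{eq:main}
c\,(F^*+\Psi)\le T^*\le C\,(F^*+\Psi)+\log_2 n .
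\end{equation}
\end{theorem}

The constants do not depend on the degrees, on $\phi$, or on the seed probabilities. The epidemic may be subcritical, critical or supercritical. The additive term contributes $(\log_2 n)/n$ to the expected relative cost.

Our second main result is that this cost can be attained efficiently. Algorithm~\ref{alg:trace} forms disjoint pools one at a time and applies Dorfman's rule to each. It runs in polynomial time, counting arithmetic operations and random draws at unit cost, and it computes no posterior probabilities. Let $\Talg$ be its expected number of tests.

\begin{theorem}\label{the:alg}
There is an absolute constant $C'$ such that, under (A1), (A$2^+$) and (A3),
$$\Talg\le C'\,T^*+\log_2 n .$$
\end{theorem}

The constant $C'$ given by our proof is very large. Against fixed pooling strategies we obtain a smaller constant, and the edge probabilities may be arbitrary.

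\begin{theorem}\label{the:fixed}
Under (A1)--(A3),
$$\Talg\le 73\,\Tfix+\log_2 n+29 .$$
\end{theorem}

Algorithm~\ref{alg:trace} waits for the results of each pool before forming the next. The last two results show that fixed pooling strategies cannot offer similar guarantees. By the union bound, cutting \emph{any} ordering of $V$ into pools of size $\lceil r_1^{-1/2}\rceil$ has expected relative cost at most $2\sqrt{r_1}+r_1+1/n$. It is hard to tell whether a fixed strategy can save almost all of this cost or almost none of it.

\begin{theorem}\label{the:hard}
Assume the Small-Set Expansion Hypothesis \cite{rs} and ${\rm NP}\not\subseteq{\rm BPP}$. For every $\delta\in(0,1)$, no randomized polynomial-time algorithm distinguishes, given an instance satisfying (A1), (A$2^+$) and (A3), between
$$\Tfix/n\le\delta\cdot2\sqrt{r_1}\quad\mbox{and}\quad \Tfix/n\ge(1-\delta)\cdot2\sqrt{r_1}.$$
\end{theorem}

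The hard instances have equal seed probabilities and a subcritical cascade, and their prevalence rates tend to zero as $n$ grows. Moreover, even the best fixed strategy can be far from $T^*$.

\begin{theorem}\label{the:gap}
There is a sequence of instances satisfying (A1), (A$2^+$) and (A3) with $r_1\to0$, for which $\Tfix/n=\Omega(\sqrt{r_1})$ and $\Talg/n=O(r_1)$.
\end{theorem}

Section~\ref{sec:proofs} proves the lower bounds on $T^*$ and $\Tfix$. Section~\ref{sec:alg} gives the algorithm and completes the proofs of Theorems~\ref{the:cost}--\ref{the:fixed}. Section~\ref{sec:fixed} proves Theorems~\ref{the:hard} and~\ref{the:gap}, and Section~\ref{sec:con} lists open problems.

\section{Mathematical Analyses and Proofs}\label{sec:proofs}

We assume (A1)--(A3) throughout. In this section, (A$2^+$) is needed only in Section~\ref{sec:tracing}.

\subsection{Exposures}

The following properties are immediate from \eqref{eq:Psi}. The function $g$ is nonincreasing and convex, and for $\alpha\ge1$,
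\begin{equation}\label{eq:gscale}
g(a)\le\sqrt\alpha\,g(b)\quad\mbox{if } b+\phi\le\alpha(a+\phi).
\end{equation}
The function $\psi$ is nondecreasing, $\psi(u)/u$ is nonincreasing, and
\begin{equation}\label{eq:psi1}
\min\{1,u\}\le\psi(u)\le\min\{1,\sqrt u\}.
\end{equation}
For $u\ge\phi$, we also have
\begin{equation}\label{eq:psi2}
1/g(u)\le\sqrt2\min\{1,\sqrt u\}\le2\psi(u).
\end{equation}

Let $\rho_k$ be the probability that $k\in X$, given the seeds and open edges of $G-k$. It depends only on $X^k$, and $1-e^{-u_k}\le\rho_k\le u_k$. Thus,
\begin{equation}\label{eq:rho}
\tfrac58\min\{1,u_k\}\le\rho_k\le\min\{1,u_k\}.
\end{equation}
In particular, $\ex|X|\le\Psi$.

For $v\in X$, let $t(v)$ be the length of a shortest open path from a seed to $v$. A neighbor $j\in X$ of $v$ is \emph{earlier} if $t(j)<t(v)$. Let $a_v$ be the sum of $\phi_{jv}$ over the earlier neighbors, and let
$$W=\sum_{v\in X}g(\eps_v+a_v).$$
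We use $W$ in both the lower bound and the upper bound.

\begin{lemma}\label{lem:W}
$\ex W\le2\Psi$.
\end{lemma}

\bproof
Fix $v$ and condition on the seeds and open edges of $G-v$. List $N(v)\cap X^v$ as $j_1,\ldots,j_d$ by nondecreasing open distance from the seeds in $G-v$. Trial $0$ succeeds if $v$ is a seed, and trial $\ell\ge1$ succeeds if the edge $j_\ell v$ is open. Let $p_\ell$ be the success probability of trial $\ell$ and $s_\ell=p_0+\cdots+p_\ell$, so that $s_d=u_v$.

Trial $\ell$ is the first success with some probability $q_\ell\le p_\ell$. In that case $j_1,\ldots,j_\ell$ are earlier neighbors of $v$, and $\eps_v+a_v\ge s_\ell$. Hence $v$ contributes at most $\sum_\ell q_\ell g(s_\ell)$ in expectation. If $u_v\le1$, then by \eqref{eq:gscale} this is at most
$$\int_0^{u_v}g(s)\,ds\le g(u_v)\int_0^{u_v}\sqrt{u_v/s}\,ds=2\psi(u_v).$$
If $u_v>1$, it is at most $1+\int_0^\infty(g(s)-1)\,ds\le2=2\psi(u_v)$.
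\eproof

The exposures give a lower bound for every fixed strategy.

\begin{lemma}\label{lem:fix}
$\sum_k\ex\min\{1,\sqrt{u_k}\}\le\frac54\Tfix$.
\end{lemma}

\bproof
We bound the contribution of each pool $S$ by $5/4$ times its cost. This is clear for a singleton. Otherwise the cost is $1+|S|f$, where $f=\pr(S\cap X\ne\emptyset)$.

Condition on the seeds and open edges of $G-S$. Let $\Lambda$ be the sum of the seed probabilities in $S$ and the probabilities of the edges joining $S$ to the infected set of $G-S$. The pool is negative with conditional probability at most $e^{-\Lambda}$, and in that case $\sum_{k\in S}u_k=\Lambda$. Since $\Lambda e^{-\Lambda}\le1-e^{-\Lambda}$, we have $\ex[\Lambda;S\cap X=\emptyset]\le f$. By the Cauchy--Schwarz inequality, the contribution of $S$ is at most
\begin{equation}\label{eq:54}
\sqrt{|S|f}+|S|f\le\tfrac54(1+|S|f).
\end{equation}
\eproof

\subsection{Conditional prevalence rates}

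Fix an optimal two-test method. By fixing its random choices, we may take it to be deterministic. The \emph{new set} of a test consists of the members that are used for the first time. The nonempty new sets partition $V$. Order the samples by the times of their first tests, breaking ties by index. The next sample in this order is determined by the statuses of the preceding samples.

When $X=x$, let $h_i(x)$ be the probability that sample $i$ is positive, given the statuses of the samples that precede it. Every $x\subseteq V$ has positive probability, so $0<h_i(x)<1$. Conditioning at each position of the order yields
\begin{equation}\label{eq:R}
R:=\ex\sum_{i\in V}\sqrt{h_i(X)}=\ex\sum_{i\in X}\frac1{\sqrt{h_i(X)}}\ge\ex|X|.
\end{equation}
Suppose that $D$ is nonempty and disjoint from $x$. The orders for $x$ and $x\cup D$ agree up to and including the first member $i$ of $D$. For this member,
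\begin{equation}\label{eq:switch}
h_i(x\cup D)=h_i(x).
\end{equation}

\begin{lemma}\label{lem:R}
$R\le4T^*$.
\end{lemma}

\bproof
Consider a run with $T$ tests. We first show that
\begin{equation}\label{eq:3T}
\sum_S\big(1+|S|\one\{S\cap X\ne\emptyset\}\big)\le3T,
\end{equation}
where the sum is over the nonempty new sets.

Call a sample \emph{cleared} once it has been in a negative test. Let $S$ meet $X$, and let $i\in S$. Consider the moment just before the second test of $i$, or the end of the run if there is no such test. Let $y$ be the set of uncleared samples at that moment. Then $i\in y$, and the infected set $y$ would have given the same results so far. One of the following must hold:
\begin{description}
\item[(a)] $y\cap S=\{i\}$;
\item[(b)] $i$ has a second test, which contains no other member of $y$.
\end{description}
Otherwise $y$ and $y\setminus\{i\}$ give the same results in all tests, because $i$ is never used a third time.

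If (a) holds for $i$, all other members of $S$ had their second tests while $i$ was uncleared. Thus (a) holds for at most one member of $S$. Also, each test serves in (b) for at most one sample. As there are at most $T$ new sets, \eqref{eq:3T} follows.

Now condition on the samples preceding a new set $S$, and let $f$ be the conditional probability that $S$ meets $X$. Sum $h_i$ over the members of $S$ that have no positive predecessor in $S$. This sum has mean $f$. The Cauchy--Schwarz inequality then bounds the mean of $\sum_{i\in S}\sqrt{h_i}$ by $\sqrt{|S|f}+|S|f$. From \eqref{eq:54} and \eqref{eq:3T}, we get $R\le\frac{15}4T^*$.
\eproof

\subsection{The cost of detection}

An adaptive method can use one outbreak to guide its search for the next. The following lemma bounds what it gains in this way.

\begin{lemma}\label{lem:F}
$F^*\le2R+5\Psi+1$.
\end{lemma}

\bproof
Let $b(x)$ be the probability that the cascade in $G[x]$ infects all of $x$, and let $\partial x$ be the set of edges leaving $x$. Then
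$$\pr(X=x)=b(x)\prod_{e\in\partial x}(1-\phi_e)\prod_{i\notin x}(1-\eps_i).$$
Let $D$ be nonempty and connected. If $D\cap N[x]=\emptyset$, then $b(x\cup D)=b(x)b(D)$. Hence
$$\pr(X=x\cup D)=\lambda(D)\,\pr(X=x)$$
for a number $\lambda(D)$ that does not depend on $x$. Summing over these $x$ gives $\nu(D)\le\lambda(D)$.

For each $x$, set $m_i(x)=\min\{n,h_i(x)^{-1/2}\}$. If $\eps_i\ge\phi$ or $i\in N[x]$, replace $m_i(x)$ by $\min\{m_i(x),g(\eps_i)\}$. We bound $F^*$ by $\ex F(m(X))$, which we split into three parts.

First, a node $i\notin X$ to which the replacement applies has $u_i\ge\phi$. Thus $1/g(\eps_i)\le2\psi(u_i)$ by \eqref{eq:psi2}. Together with $\ex|X|\le\Psi$, this gives
$$\ex\sum_i1/m_i(X)\le1+R+3\Psi.$$

Second, in the sum over $i\in X$ in \eqref{eq:R}, keep only the first member of each component of $G[X]$. By \eqref{eq:switch},
\begin{align*}
R&\ge\sum_x\ \sum_{D:\,D\cap N[x]=\emptyset}\pr(X=x\cup D)\min_{i\in D}m_i(x)\\
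&\ge\ex\sum_{D:\,D\cap N[X]=\emptyset}\nu(D)\min_{i\in D}m_i(X).
\end{align*}

Third, suppose that $D$ meets $N[x]$. Then $\min_{i\in D}m_i(x)$ is at most $g(0)$, and it is at most $g(\eps_z)$ for every $z\in D$ with $\eps_z\ge\phi$. By \eqref{eq:gscale}, it is at most $\sqrt2\,g(\eps_z)$ for \emph{every} $z\in D$. Each component of $G[X]$ contains a seed. So for every $x$, these sets contribute at most $\sqrt2\sum_z\eps_zg(\eps_z)\le\sqrt2\,\Psi$ to $F(m(x))$. Adding the three parts proves the lemma.
\eproof

\subsection{The cost of tracing}\label{sec:tracing}

In this subsection, we assume (A$2^+$) and show that $\Psi=O(R)$. The difficulty lies with nodes of large degree. Such a node is almost never the only new infection, so its status can be predicted from its neighbors. We show that these nodes create more tracing cost among their neighbors than they carry themselves. Hence they cannot account for most of $\Psi$ unless $\Psi=O(\ex|X|)$.

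Fix a node $k$. Let $d=|N(k)\cap X^k|$, so that $u_k=\eps_k+\phi d$. For $v\in N(k)\setminus X^k$, let
$$y_v=\eps_v+\phi\,|N(v)\cap X^k|,$$
and let $Y$ be the sum of these $y_v$. The next lemma says that the uninfected neighbors are rarely highly exposed when few neighbors are infected. The bound must be relative to $\ex\,\psi(u_k)$, which may be very small.

\begin{lemma}\label{lem:mart}
Under (A$2^+$),
$$\ex[\psi(u_k);\,Y>3(d+1)]\le\tfrac12\,\ex\,\psi(u_k).$$
\end{lemma}

\bproof
Reveal the cascade in $G-k$ one trial at a time. First reveal whether each node is a seed. Then, as long as possible, reveal an edge from an infected node to a node that is not yet infected. Each trial is aimed at one node and infects it on success.

Consider the trials aimed at $N(k)$. Exactly $d$ of them succeed, and the success probabilities of the failed ones sum to at least $Y$. Give such a trial with success probability $p$ the factor $1/2$ if it succeeds, and the factor $(1-p/2)/(1-p)\ge e^{p/2}$ if it fails. Each factor has conditional mean one. Thus the product $Z$ of the factors satisfies
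$$\ex Z=1,\qquad Z\ge2^{-d}e^{Y/2}.$$
Since $Z\ge1$ when $d=0$, we have $\ex[Z;d\ge1]\le\pr(d\ge1)$.

If $Y>3(d+1)$, then $Z\ge4\cdot2^d\ge4\max\{1,d\}$. For $d\ge1$, we also have $\psi(u_k)\le d\,\psi(\eps_k+\phi)$. The left side of the claim is therefore at most
$$\tfrac14\psi(\eps_k)+\tfrac14\psi(\eps_k+\phi)\,\pr(d\ge1)\le\tfrac12\,\ex\,\psi(u_k).$$
\eproof

\begin{lemma}\label{lem:Psi}
Under (A$2^+$), $\Psi\le2^{24}R$.
\end{lemma}

\bproof
If $\phi\ge1/2$, then $g\le\sqrt2$, and \eqref{eq:rho} gives
\begin{equation}\label{eq:bigphi}
\Psi\le3\,\ex|X|\le3R.
\end{equation}
So let $\phi<1/2$. Call $k$ \emph{light} if $\phi|N(k)|\le21$, and \emph{heavy} otherwise. Split $\Psi=\Psi_L+\Psi_H$ accordingly.

{\it Light nodes.} Let $k$ be light and $k\notin x$. Then $(1-\phi)^{|N(k)|}\ge4^{-21}$. With $\rho_k$ evaluated at $X^k=x$,
\begin{align*}
\pr(X=x)&=\pr(X^k=x)(1-\rho_k),\\
\pr(X=x\cup\{k\})&\ge4^{-21}\,\pr(X^k=x)\,\rho_k .
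\end{align*}
The second line follows by requiring the edges from $k$ to $V\setminus x$ to be closed. Average the two expressions for $R$ in \eqref{eq:R}, and apply \eqref{eq:switch} and the arithmetic-geometric mean inequality:
\begin{align*}
R&\ge\sum_k\sum_{x\not\ni k}\sqrt{\pr(X=x)\,\pr(X=x\cup\{k\})}\\
&\ge2^{-21}\sum_{k\ {\rm light}}\ex\sqrt{\rho_k(1-\rho_k)}.
\end{align*}
By \eqref{eq:psi1} and \eqref{eq:rho}, $\psi(u_k)\le\sqrt{8\rho_k/5}$. Since $\sqrt\rho\le\sqrt{\rho(1-\rho)}+\rho$ and $\ex|X|\le R$, we obtain $\Psi_L\le2^{22}R$.

{\it Heavy nodes.} Call $v$ a \emph{dependent} of $k$ if $k\in X$, $v\in N(k)\setminus X^k$, and the edge $kv$ is open. Every open path from a seed to such a $v$ contains $k$, so $t(v)=t(k)+1$. Thus $k$ immediately precedes $v$ on every shortest such path, and $v$ is a dependent of at most one node. Every other earlier neighbor $j$ of $v$ has $t(j)\le t(k)$ and hence lies in $X^k$. It follows that $\eps_v+a_v\le y_v+\phi$.

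Given the cascade in $G-k$, the event $k\in X$ is independent of the edges from $k$ to $N(k)\setminus X^k$. Lemma~\ref{lem:W} now yields
\begin{equation}\label{eq:growth}
2\Psi\ge\sum_{k\ {\rm heavy}}\ex\Big[\rho_k\,\phi\sum_{v\in N(k)\setminus X^k}g(y_v+\phi)\Big].
\end{equation}
Suppose that $k$ is heavy, $u_k\le1$ and $Y\le3(d+1)$. Then $\phi d\le1$, so the inner sum has at least $20/\phi$ terms. The average $\bar y$ of the $y_v$ is at most $\frac3{20}(u_k+\phi)$. By \eqref{eq:gscale}, $g(\bar y+\phi)\ge\frac23g(u_k)$. Jensen's inequality and \eqref{eq:rho} show that the bracket in \eqref{eq:growth} is at least
$$\tfrac58u_k\cdot20\cdot\tfrac23g(u_k)\ge8\psi(u_k).$$
From Lemma~\ref{lem:mart} and $\pr(u_k>1)\le\frac85\pr(k\in X)$, we conclude that
$$2\Psi\ge4\Psi_H-13\,\ex|X|.$$
Substituting $\Psi_H=\Psi-\Psi_L$ gives $\Psi\le2\Psi_L+7R\le2^{24}R$.
\eproof

\section{Sequential Pooled Testing with a Social Graph}\label{sec:alg}

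\subsection{The contact tracing algorithm}

Algorithm~\ref{alg:trace} keeps a \emph{key} for each untested node, which is the pool size that currently suits that node. The initial keys nearly minimize \eqref{eq:F}. When a node is found positive, the keys of its neighbors are lowered according to random edge weights.

The weights serve two purposes. A minimum of exponential random variables estimates the sum of their rates, as in \cite{cohen}, so a key reflects the total exposure to known positives. Also, the weights are symmetric, so the positives are found as in Prim's minimum spanning tree algorithm \cite{prim}. This lets us compare the order of discovery with the unknown order of infection.

\begin{algorithm}[t]
\KwIn{The graph $G$ and the probabilities $\eps_i$, $\phi_e$.}
\KwOut{The infected set $X$.}

{\bf (C1)} Simulate $2n^5$ independent cascades. Let $\hat\nu(D)$ be the fraction of them in which $D$ is a component of the infected subgraph.

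{\bf (C2)} Select all nodes one by one. At each step, select a remaining node $i$ that maximizes the $\hat\nu$-mass of the sets containing $i$ and no previously selected node. Call this mass $\mu_i$, and set $m_i=\min\{n,\mu_i^{-1/2}\}$.

{\bf (C3)} If $\eps_i\ge\phi$, replace $m_i$ by $\min\{m_i,g(\eps_i)\}$.

{\bf (C4)} Draw independent exponential variables $\xi_e$ with mean one. Let $\omega_e$ be $\sqrt{\xi_e/\phi_e}$ clipped to the interval $[1,\phi^{-1/2}]$. Set $\kappa_i=m_i$ for all $i$, and $U=V$.

\While{$U\ne\emptyset$}{
{\bf (C5)} Let $\tau=\min_{i\in U}\kappa_i$. Remove from $U$ the $\min\{\lfloor\tau\rfloor,|U|\}$ nodes with the smallest keys, pool them, and apply Dorfman's rule.

{\bf (C6)} For each positive node $j$ in this pool and each $i\in N(j)\cap U$, set $\kappa_i=\min\{\kappa_i,\omega_{ij}\}$.
}
\caption{The Contact Tracing Algorithm for Pooled Testing with a Social Graph}
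\label{alg:trace}
\end{algorithm}

\subsection{The expected number of tests}

We start with the initial keys. The greedy step is analyzed by the usual charging argument for set cover \cite{chvatal}; see \cite{cardinal} for related objective functions.

\begin{lemma}\label{lem:greedy}
The vector $m$ from (C1)--(C3) satisfies $\ex F(m)\le2F^*+2\Psi+5$.
\end{lemma}

\bproof
Define $\hat F$ by \eqref{eq:F} with $\hat\nu$ in place of $\nu$. For each $B\subseteq V$, the $\hat\nu$-mass of the sets avoiding $B$ is an average of $2n^5$ independent variables in $[0,n]$. By Hoeffding's inequality, all these averages are within $1/n$ of their means, except with probability at most $2^{n+1}e^{-4n}$. Note that $\min_{i\in D}m_i$ is the length of the set of $t\in[0,n]$ for which $D$ avoids $\{i:m_i\le t\}$. So outside the exceptional event, $|\hat F-F|\le1$ on $[1,n]^V$.

Let $m^*$ minimize $F$. Assign each $D$ to a member $j$ with the smallest $m^*_j$, and let $\mu^*_j$ be the $\hat\nu$-mass assigned to $j$. When (C2) selects $i$, the mass $\mu_i$ is at least the mass assigned to $j$ that is still uncovered. Charge $\sqrt{\mu_i}$ to the newly covered sets at the rate $\mu_i^{-1/2}$ per unit mass. Then
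$$\sum_i\sqrt{\mu_i}\le\sum_j\int_0^{\mu_j^*}\frac{ds}{\sqrt s}=\sum_j2\sqrt{\mu_j^*}\le\hat F(m^*).$$
Since $\mu_i\le1$, the vector from (C2) lies in $[1,n]^V$, and
$$\hat F(m)\le\sum_i\Big(\frac1{m_i}+\mu_im_i\Big)\le1+2\hat F(m^*).$$
Thus $F(m)\le2F^*+4$ outside the exceptional event. That event adds at most one to the expectation, as $F\le2n^2$. By \eqref{eq:psi2}, (C3) adds at most $2\Psi$.
\eproof

Let $\Gamma$ be the graph obtained from $G[X]$, with weights $\omega_e$, by adding a root $0$ and an edge of weight $m_i$ from $0$ to each $i\in X$. Let ${\rm mst}(\Gamma)$ be the minimum weight of a spanning tree of $\Gamma$. From now on, $\kappa_i$ denotes the key of node $i$ when it is pooled.

\begin{lemma}\label{lem:path}
In every run, the number of tests is at most
$$4\sum_i1/\kappa_i+3\,{\rm mst}(\Gamma)+\log_2n+1.$$
\end{lemma}

\bproof
Call the value $\tau\in[1,n]$ in (C5) the \emph{threshold} of the pool. A negative pool changes no key, so the next threshold is at least as large.

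Consider a negative pool that is not the last pool. If the next threshold is at most $2\tau$, the pool has $\lfloor\tau\rfloor\ge\tau/2$ members, all with keys at most $2\tau$. There are at most $4\sum_i1/\kappa_i$ such pools. Otherwise the threshold more than doubles. This happens at most $\log_2\tau$ times in the run of negative pools preceding a positive pool with threshold $\tau$. Those pools, the positive pool and its retests cost at most $\log_2\tau+1+\tau\le3\tau$. At most $\log_2n+1$ uncounted pools remain in the final run of negative pools.

It remains to show that the thresholds of the positive pools sum to at most ${\rm mst}(\Gamma)$. Fix $t\ge0$, and suppose that $q$ positive pools have thresholds above $t$. Let $K_\ell$ consist of the root and the positives known just before the $\ell$th of these pools. Then
$$K_1\subsetneq\cdots\subsetneq K_q\subsetneq X\cup\{0\}.$$
The weight of an edge of $\Gamma$ leaving $K_\ell$ is at least the key of its untested endpoint at that time, and so exceeds $t$. Hence the edges of weight at most $t$ leave at least $q+1$ components. Every spanning tree therefore has at least $q$ edges of weight above $t$. Integrating over $t$ completes the proof.
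\eproof

\begin{lemma}\label{lem:upper}
$\Talg\le8F^*+42\Psi+\log_2n+21$.
\end{lemma}

\bproof
Condition on $m$. Consider a nonempty set of edges whose probabilities sum to $a$, so that $a\ge\phi$. Its smallest weight $\omega$ is distributed as the clipped value of $\sqrt{\xi/a}$, where $\xi$ is exponential with mean one. Therefore,
\begin{align}
\ex\,\omega&\le\sqrt{1+1/a}\le2g(a),\label{eq:om1}\\
\ex[1/\omega]&\le\min\{1,\sqrt a\}\,\ex\max\{1,\xi^{-1/2}\}\le3\psi(a).\label{eq:om2}
\end{align}
The last step uses $\ex\max\{1,\xi^{-1/2}\}\le2$ and \eqref{eq:psi2}.

If $i\notin X$, only edges from $X^i$ can lower its key. If $i\in X$, we use $\kappa_i\ge1$. The weights are independent of the cascade, so \eqref{eq:om2} gives
\begin{equation}\label{eq:keys}
\ex\sum_i1/\kappa_i\le\sum_i1/m_i+4\Psi.
\end{equation}

Next, condition on the cascade and build a connected spanning subgraph of $\Gamma$. Treat each $v\in X$ as follows.
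\begin{itemize}
\item If $\eps_v\ge\max\{\phi,a_v\}$, link $v$ to the root. By (C3), the weight is at most $g(\eps_v)\le\sqrt2\,g(\eps_v+a_v)$.
\item Otherwise, if $a_v>0$, link $v$ to the earlier neighbor with the lightest edge. Here $a_v>\eps_v$. By \eqref{eq:om1} and \eqref{eq:gscale}, the expected weight is at most $3g(\eps_v+a_v)$.
\item Otherwise $a_v=0$ and $\eps_v<\phi$. Leave $v$ unlinked.
\end{itemize}
The links form a forest with one tree for the root and one for each unlinked node. For each component $D$ of $G[X]$, add the lightest edge from the root to $D$. The graph can now be made connected by adding at most one edge of $G[X]$ per unlinked node $v$. Such an edge has weight at most $g(0)\le\sqrt2\,g(\eps_v+a_v)$. By Lemma~\ref{lem:W},
$$\ex\,{\rm mst}(\Gamma)\le6\Psi+\sum_D\nu(D)\min_{i\in D}m_i .$$
With \eqref{eq:keys} and Lemma~\ref{lem:path}, the expected number of tests given $m$ is at most $4F(m)+34\Psi+\log_2n+1$. Now apply Lemma~\ref{lem:greedy}.
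\eproof

We can now prove the first three theorems.

\bproof (Theorems~\ref{the:cost} and~\ref{the:alg})
Since $T^*\ge1$, Lemmas~\ref{lem:R}, \ref{lem:F} and~\ref{lem:Psi} give the lower bound in \eqref{eq:main}. Algorithm~\ref{alg:trace} is a two-test method, and $F^*\ge1$. So Lemma~\ref{lem:upper} gives
$$T^*\le\Talg\le42(F^*+\Psi)+\log_2n.$$
This is the upper bound in \eqref{eq:main}. Combining it with the lower bound proves Theorem~\ref{the:alg}.
\eproof

\bproof (Theorem~\ref{the:fixed})
Take $m_i=\min\{n,\eps_i^{-1/2}\}$ in \eqref{eq:F}. As each component of $G[X]$ contains a seed,
\begin{equation}\label{eq:Fseed}
F^*\le1+2\sum_i\sqrt{\eps_i}.
\end{equation}
By Lemma~\ref{lem:fix} and \eqref{eq:psi1}, both $\sum_i\sqrt{\eps_i}$ and $\Psi$ are at most $\frac54\Tfix$. Substitute these bounds in Lemma~\ref{lem:upper}.
\eproof

\section{Limits of Fixed Pooling Strategies}\label{sec:fixed}

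\subsection{Hardness of choosing the pools}

View a weighted graph $H$ as a symmetric probability distribution $w$ on ordered pairs of vertices, with marginal $\mu$. We use the following result of Raghavendra, Steurer and Tulsiani \cite[Theorem 3.5]{rst}. Under the Small-Set Expansion Hypothesis, for all $q\in\mathbb N$ and all small $\theta,\gamma>0$, it is NP-hard to distinguish these two cases:
\begin{itemize}
\item There are $q$ disjoint sets $S$, each with $\mu(S)=1/q$ and $w(S,S^c)\le(\theta+o(\theta))\mu(S)$.
\item Every set $S$ has $w(S,S)\le\mu(S)^{4/(4-\theta)}+\gamma$.
\end{itemize}
In the second case, we have replaced the Gaussian noise stability at correlation $1-\theta/2$ by its standard hypercontractive upper bound.

We first pass to unweighted graphs. Let $e(S,S')$ count the ordered adjacent pairs in $S\times S'$.

\begin{lemma}\label{lem:sse}
Make the assumptions of Theorem~\ref{the:hard}. Fix $\eta\in(0,1)$, a sufficiently large $q$, and any $n_0$. Consider simple graphs with $n\ge n_0$ nodes and all degrees in $[(1-\eta)\Delta,\Delta]$, where $\Delta\ge1/\eta$ is given. No randomized polynomial-time algorithm distinguishes the following cases.
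\begin{description}
\item[(Y)] $V$ has a partition into $q$ sets $S$ of size at most $2n/q$ with $\sum_Se(S,S^c)\le\eta\Delta n$.
\item[(N)] $e(S,S)\le\eta\Delta n/q$ whenever $|S|\le n/(\eta q)$.
\end{description}
\end{lemma}

\bproof
Choose $\theta$ so that $\theta+o(\theta)\le\eta/4$. Let $f$ be a $[0,1]$-valued function on the vertices of $H$ with mean at most $1/(\eta q)$. The set $S=\{f>\eta^2/16\}$ has $\mu(S)\le16/(\eta^3q)$. In the second case above, for large $q$ and small $\gamma$,
\begin{equation}\label{eq:frac}
\sum_{u,v}w(u,v)f(u)f(v)\le\frac{\eta}{8q}+w(S,S)\le\frac\eta{4q}.
\end{equation}

Represent the $b$ vertices of $H$ by intervals of lengths $\mu(v)$ that partition $[0,1]$. Spread each mass $w(u,v)$ uniformly over the corresponding rectangle. Cut $[0,1]$ into $B$ equal cells, where $B$ is the larger of $b^2$ and a large constant. Let $w'(\alpha,\alpha')$ be the mass of a pair of cells. Each row of $w'$ sums to $1/B$.

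Put $B$ nodes in each cell, so that $n=B^2$. Join two distinct nodes in cells $\alpha,\alpha'$ independently with probability $Bw'(\alpha,\alpha')$. By Chernoff bounds, with probability $1-o(1)$ as $B\to\infty$, all degrees are $(1+o(1))B$ and all values $e(S,S')$ are within $o(Bn)$ of their means. Take $\Delta=(1+\eta/2)B$.

All but $b$ cells lie within a single interval. So the first case for $H$ gives (Y). A set $S$ of nodes defines a density on each cell. Averaging this density over each interval gives a function $f$ with mean $|S|/n$. The mean of $e(S,S)$ is at most $Bn$ times the left side of \eqref{eq:frac}. So the second case gives (N).
\eproof

\bproof (Theorem~\ref{the:hard})
Let $\beta=\delta/3$ and $\chi=25/\delta^2$. We choose the constants $L$, $\eta$, $q$ and $n_0$ in this order. On a graph from Lemma~\ref{lem:sse}, use
$$\phi=(1-1/\chi)/\Delta,\qquad\eps_i=\eps=(q/n)^2.$$
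Let $C_i$ be the open cluster of node $i$. Counting paths gives $\ex|C_i|\le\sum_{\ell\ge0}(\phi\Delta)^\ell=\chi$.

A branching process with Poisson offspring of mean $1-1/\chi$ has mean total size $\chi$. Choose $L$ so that its total size, truncated at $L$, has mean above $(1-\beta)\chi$. Until $L$ nodes of $C_i$ have been found, each explored node has at least $(1-\eta-\eta L)\Delta$ unseen neighbors. Also, $\phi\le\eta$. For small $\eta$, the Poisson approximation thus gives
$$\ex\min\{|C_i|,L\}\ge(1-\beta)\chi\quad\mbox{for all } i.$$
For large $n$, it follows that $(1-2\beta)\chi\eps\le r_1\le\chi\eps$. In particular, $2n\sqrt{r_1}\ge q\sqrt\chi$. We also require that $144\chi\eta\le1$, $6L\eta^{1/4}\le\beta$ and $q\ge3\sqrt\chi$.

{\it Case (Y).} Use the $q$ sets as pools. The expected number of nodes joined to $S$ by open paths is at most $|S|+\phi\chi e(S,S^c)$. These bounds sum to at most $2n$. Hence
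$$\Tfix\le q+\frac{2n}q\cdot2\eps n=5q\le\delta\cdot2n\sqrt{r_1}.$$

{\it Case (N).} Fix any partition, and let $s=3\sqrt\chi\,n/q\le n$. For large $n$, a pool with more than $s$ members costs at least $1-(1-\eps)^s\ge2\sqrt{\chi\eps}$ per member. Call the other pools \emph{small}. Merge them into at most $2n/s$ groups of size at most $2s$.

Let $A$ be the adjacency matrix and $P=A/\Delta$, so that $\|P\|\le1$. For a group $U$, let $U'$ be the set where $P\one_U>\sqrt\eta$. Then $|U\cup U'|\le4s/\sqrt\eta\le n/(\eta q)$. By (N),
$$\|P\one_U\|^2\le2s\sqrt\eta+e(U,U')/\Delta\le3s\sqrt\eta .$$
Counting paths again, we have
\begin{align*}
\sum_{i\in U}\pr(C_i\cap U\ne\{i\})&\le\sum_{\ell\ge1}(\phi\Delta)^\ell\,\one_U^{T}P^\ell\one_U\\
&\le\chi\|\one_U\|\,\|P\one_U\|\le3\chi s\eta^{1/4}.
\end{align*}
For $i$ in a small pool $S$, let
$$z_i=\ex[\min\{|C_i|,L\};\,C_i\cap S=\{i\}]\le\chi.$$
If $n'$ nodes lie in small pools, summing over the groups gives
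\begin{equation}\label{eq:z}
\sum_iz_i\ge(1-\beta)\chi n'-\beta\chi n.
\end{equation}

The clusters counted by the $z_i$, $i\in S$, are disjoint, and their truncated sizes sum to at most $Ls$. Since $\eps Ls\to0$, the pool $S$ is positive with probability $f\ge(1-\beta)\eps\sum_{i\in S}z_i$ for large $n$. Its cost is
$$1+|S|f\ge2\sqrt{|S|f}\ge2\sqrt{(1-\beta)\eps/\chi}\,\sum_{i\in S}z_i ,$$
where we used $|S|\ge\sum_{i\in S}z_i/\chi$. The last expression also bounds the unit cost of a singleton from below when $n$ is large. Adding over all pools and using \eqref{eq:z}, we obtain
$$\Tfix\ge2n\sqrt{\chi\eps}\,\sqrt{1-\beta}\,(1-2\beta)\ge(1-\delta)\cdot2n\sqrt{r_1}.$$
\eproof

\subsection{The value of test feedback}

\bproof (Theorem~\ref{the:gap})
Let $\phi=1/2$ and $\eps_i=\eps$, with $\eps\to0$. For each $\eps$, take a $3$-regular graph of sufficiently large girth \cite{erdos}.

A \emph{branch} of depth $\ell$ is an edge followed by a complete binary tree with $\ell$ levels. Let $b_\ell$ be the probability that a seed in the tree transmits the infection through that edge. Then $b_0=0$ and
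$$b_{\ell+1}=\tfrac12\big[1-(1-\eps)(1-b_\ell)^2\big].$$
So $b_\ell$ increases to $\sqrt\eps/(1+\sqrt\eps)$. Percolation on the $3$-regular tree is critical at $\phi=1/2$ and has finite clusters. We can thus choose $\ell$ so that $b_\ell\ge\sqrt\eps/2$ and a cluster reaches distance $\ell$ with probability at most $\sqrt\eps$. For large girth,
$$\sqrt\eps/2\le r_1\le5\sqrt\eps .$$
By \eqref{eq:bigphi}, \eqref{eq:Fseed} and Lemma~\ref{lem:upper}, $\Talg/n=O(r_1)$ once $n$ is large.

Let $M=\lceil\eps^{-1/4}\rceil$. A pool with fewer than $M$ members costs at least $1/M$ per member. In any other pool, mark $M$ members. If the girth exceeds $M(2\ell+1)$, the nodes within distance $\ell$ of the marked nodes induce a forest. Indeed, these nodes are covered by $M$ disjoint trees of depth at most $\ell$, and a cycle would yield one of length at most $M(2\ell+1)$.

In each component of this forest, take the smallest subtree containing the marked nodes. Its leaves are marked, and it has no more nodes of degree three than leaves. So at least $M/2$ marked nodes have an edge leaving their subtree, and these edges begin disjoint branches of depth $\ell$. The pool is therefore positive with probability at least $1-(1-\sqrt\eps/2)^{M/2}\ge\eps^{1/4}/8$. In both cases, the cost per member is $\Omega(\eps^{1/4})=\Omega(\sqrt{r_1})$.
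\eproof

\section{Conclusion}\label{sec:con}

For a uniform independent cascade on any social graph, the optimal cost of a two-test method is the sum of a detection cost and a tracing cost, up to an absolute constant factor and $\log_2n$ tests. A polynomial-time contact tracing algorithm attains this cost with ordinary Dorfman pools. Fixed pooling strategies can cost far more, and their optimal cost is hard to approximate under the assumptions of Theorem~\ref{the:hard}.

The following problems remain open.
\begin{description}
\item[(i)] Unequal propagation probabilities: assumption (A$2^+$) enters the proof of Theorem~\ref{the:alg} only through Lemmas~\ref{lem:mart} and~\ref{lem:Psi}. Without it, we can compete with $\Tfix$, but we do not know an efficient algorithm that competes with $T^*$. Directed and truncated cascades are also not covered.
\item[(ii)] Number of rounds: Algorithm~\ref{alg:trace} tests its pools one after another. It would be useful to know how many rounds of parallel pools are needed to stay within a constant factor of $T^*$.
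\item[(iii)] Constants and noise: we have not optimized the constants or evaluated the algorithm numerically. The effect of test errors, which would interrupt the tracing, also remains to be studied.
\end{description}

\end{document}
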